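# A note on the optimal sandwiching of extreme values and sample hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girard and Jacob transfer results on boundary estimators from Poisson processes to samples of size $n$ by enclosing the sample between two Poisson processes with $n-m$ and $n+m$ expected points. This requires $m\gg\sqrt n$. We ask how thin the sandwich can be if only the $k$ extreme values used by the estimators have to be enclosed. Its lower half can be made almost sure exactly when $(n-m)^k\le n(n-1)\cdots(n-k+1)$. For the whole sandwich, we find the asymptotics of the smallest probability of failure, and the relevant width turns out to be $\sqrt k$. An identity valid for general hull operators extends the upper bound to them with the same exponent. Bounds of matching form follow for the Hölder envelope, the free disposal hull and the convex hull.

**Keywords and phrases:** support estimation, extreme values, de-Poissonization, monotone coupling, random polytopes.

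## 1 Introduction and main results

In the model of Geffroy [8], one observes $\Sigma_n=\{Z_1,\dots,Z_n\}$, where the $Z_i$ are independent and follow the uniform distribution $\mu$ on
$$D=\{(x,y): 0\le x\le 1,\ 0\le y\le f(x)\}.$$
For the moment $f$ is only assumed to be measurable, with $0<\inf f\le\sup f<\infty$. Cut $D$ into $k<n$ vertical cells $D_1,\dots,D_k$ of width $1/k$. For a finite set $F\subset D$, let $U_r(F)$ be the largest ordinate in $F\cap D_r$, or $0$ if this set is empty, and let $U(F)=(U_1(F),\dots,U_k(F))$. Geffroy's estimator and the kernel estimator of Girard and Jacob [10, 11] are increasing functions of $U(\Sigma_n)$.

Such statistics are easier to study for a Poisson process $\Pi_\lambda$ with mean measure $\lambda\mu$. To return to the sample, Girard and Jacob [11] use a "random sandwiching", which comes from [9] and from an idea of Geffroy. They construct $\Pi_{n-m}\subseteq\Sigma_n\subseteq\Pi_{n+m}$ outside an event of probability at most $2\exp(-m^2/8n)$, where $m=n\gamma_n$ in their notation. Under any coupling these inclusions fail when $\Pi_{n+m}$ has fewer than $n$ points, so they need $m\gg\sqrt n$. The estimators, however, are already ordered when
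$$U(\Pi_{n-m})\le U(\Sigma_n)\le U(\Pi_{n+m})\tag{1}$$
holds coordinatewise.

For $0\le m<n$, let $\varepsilon_n(m)$ be the infimum, over all couplings of the three point sets, of the probability that (1) fails. Every increasing function $T$ of the extreme values satisfies
$$\mathbb P(T(\Pi_{n-m})>t)-\varepsilon_n(m)\le \mathbb P(T(\Sigma_n)>t)\le \mathbb P(T(\Pi_{n+m})>t)+\varepsilon_n(m).\tag{2}$$
Our aim is to determine $\varepsilon_n(m)$. The first result says when half of the sandwich needs no exceptional event. Put
$$\lambda_{n,k}=\big(n(n-1)\cdots(n-k+1)\big)^{1/k}=n-\frac{k-1}{2}+O\Big(\frac{k^2}{n}\Big).$$

**Theorem 1.**

*(i) A coupling with $U(\Pi_\lambda)\le U(\Sigma_n)$ almost surely exists if and only if $\lambda\le\lambda_{n,k}$. A coupling with $U(\Sigma_n)\le U(\Pi_\lambda)$ almost surely exists for no $\lambda$.*

*(ii) More generally, let $\mu$ be any diffuse distribution and let $T$ be a real statistic such that $T(F)=\max\{T(F'):F'\subseteq F,\ |F'|\le k\}$ for all finite $F$. If $\lambda\le\lambda_{n,k}$, then $T(\Pi_\lambda)$ is stochastically smaller than $T(\Sigma_n)$.*

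Part (ii) applies, for instance, to the $U$-max-statistics of [15]. To describe the whole sandwich, write $\varphi$ for the standard normal density and
$$J_k(t)=t-k\log\Big(1+\frac tk\Big)=\int_0^t\frac{s\,ds}{k+s}.$$

**Theorem 2.** *Suppose that $k\to\infty$ and $k+m=o(n/\log n)$.*

*(i) If $m/\sqrt k\to x\in[0,\infty)$, then, with $z=x+\sqrt{1+x^2}$,*
$$\varepsilon_n(m)\sim\frac kn\,\frac{\varphi(z)}{2z}.$$

*(ii) If $m/\sqrt k\to\infty$, then*
$$\varepsilon_n(m)=\frac kn\exp\big(-(1+o(1))J_k(2m)\big).$$

The exponent is equivalent to $2m^2/k$ when $m=o(k)$ and to $2m$ when $k=o(m)$. As an example, take $k\sim n^{3/4}$ and the value $m=n/\sqrt k$ chosen in [11]. The bound given there is about $2\exp(-n^{1/4}/8)$, while the optimum is $\exp(-(2+o(1))n^{1/2})$.

The same question can be asked for estimators which do not use cells. Let now $\mu$ be any diffuse distribution on a Borel set $D\subseteq\mathbb R^d$. Let $H$ map finite subsets of $D$ to subsets of $D$, the relation $z\in H(\{z_1,\dots,z_j\})$ being Borel. The *vertices* of $F$ form the set $\partial F=\{z\in F:z\notin H(F\setminus\{z\})\}$. We call $H$ a *hull* if

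- (H1) $F\subseteq H(F)$, and $F\subseteq H(F')$ implies $H(F)\subseteq H(F')$;
- (H2) $H(\partial\Sigma_j)=H(\Sigma_j)$ almost surely, for every $j$.

Define $\varepsilon_n^H(m)$ as before, with (1) replaced by $H(\Pi_{n-m})\subseteq H(\Sigma_n)\subseteq H(\Pi_{n+m})$, and let $q_j=\mathbb P(\partial\Sigma_j=\Sigma_j)$.

**Theorem 3.** *For each $\eta\in(0,1)$ there are $C,\delta>0$, depending only on $\eta$, such that for every hull $H$ and all $k\ge1$, $m\ge0$ with $k+m\le\delta n$,*
$$\varepsilon_n^H(m)\le C\,\frac kn\exp\big(-(1-\eta)J_k(2m)\big)+2\,\frac{n^k}{k!}\,q_k .$$

The last term vanishes if the hull always has fewer than $k$ vertices. The part of $D$ lying under the $k$ extreme values is a hull with at most $k$ vertices. By Theorem 2, the exponent therefore cannot be improved, and at this scale the extreme values are the least favourable case.

Three classical hulls with an unbounded number of vertices are the following.

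- **(a) Hölder envelope** (see [20]). In Geffroy's model, $|f(x)-f(x')|\le L_0|x-x'|^\alpha$ with $0<\alpha\le1$, and $L>L_0$. The hull is the set of $(x,y)\in D$ such that $y\le y'-L|x-x'|^\alpha$ for some $(x',y')\in F$. Put $v_n=n^{1/(1+\alpha)}$.
- **(b) Free disposal hull.** In Geffroy's model, $f$ is $C^1$ with $f'>0$ on $[0,1]$. The hull is the set of $(x,y)\in D$ such that $x\ge x'$ and $y\le y'$ for some $(x',y')\in F$. Put $v_n=n^{1/2}$.
- **(c) Convex hull.** Here $\mu$ is uniform on a convex body $D\subset\mathbb R^d$, $d\ge2$, whose boundary is $C^2$ with positive curvature. Put $v_n=n^{(d-1)/(d+1)}$.

**Theorem 4.** *In each of these cases there are constants $0<c<C$ such that, for $n$ large enough and all $0\le m\le cn$,*
$$c\,\frac{v_n}{n}\exp\Big(-\frac{Cm^2}{v_n+m}\Big)\le\varepsilon_n^H(m)\le C\,\frac{v_n}{n}\exp\Big(-\frac{cm^2}{v_n+m}\Big).$$

For the convex hull of $n$ points in a disc, a width $m$ of order $n^{1/6}\sqrt{\log n}$ is thus necessary and sufficient for a failure probability $1/n$. Enclosing the sample itself requires the order $\sqrt{n\log n}$. We do not determine the best constant in the exponent of Theorem 4.

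Besides [9, 11], the closest earlier method restricts $\Sigma_n$ and $\Pi_n$ to a fixed set of mass $p$, on which they are at total variation distance at most $p$. See [19], and see [3, 6] for applications to polytopes and multivariate maxima. The fixed set has to contain all the relevant points with high probability, which typically costs a logarithmic factor, and the resulting error is polynomial in $n$. We know of no earlier study of the optimal sandwich.

Several of our tools are borrowed. The one-dimensional crossing argument of Lemma 1 is of a classical kind [1, 13], and the constant $\varphi(1)/2$ obtained for $x=0$ is half of Prokhorov's constant [18]. The deletion argument for Theorem 1(ii) is in the spirit of [7]. Our hulls are a variant of those of Last and Molchanov [16]. Conditioning on the vertices underlies the identities of Efron [5] and of [17], which relate vertex counts to volumes within one model. In Proposition 2 we apply this conditioning just before a hitting time, in order to compare the two models.

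## 2 Proofs

The upper bounds rest on a comparison in dimension one. For $j\ge1$ and $w\ge0$, let
$$B_j(w)=\mathbb P(\mathrm{Bin}(n,w\wedge1)\ge j),\qquad G_{j,\lambda}(w)=\mathbb P(\mathrm{Poi}(\lambda w)\ge j).$$
For $j\le n$, $B_j$ is the distribution function of the $j$th smallest of $n$ uniform variables on $[0,1]$. The function $G_{j,\lambda}$ is that of $\Gamma_j/\lambda$, where $\Gamma_j$ is a sum of $j$ independent standard exponential variables. Put
$$\Delta_j^-=\sup_w\,(G_{j,n-m}-B_j)(w),\qquad \Delta_j^+=\sup_w\,(B_j-G_{j,n+m})(w).$$
The constants $c,C$ may change from line to line.

**Lemma 1.** *Let $1\le j<n$ and $\lambda>0$. There are $0\le w_-<j/n<w_+<1$ such that $G_{j,\lambda}-B_j$ increases strictly from $0$ on $[0,w_-]$, decreases on $[w_-,w_+]$, and increases to $0$ on $[w_+,\infty)$. Moreover, $w_-=0$ if and only if $\lambda\le\lambda_{n,j}$.*

*Proof.* Write $\lambda=n+b$ and $w=(j+u)/n$. The logarithm of $B_j'(w)/G_{j,\lambda}'(w)$ is
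$$\ell(u)=j\log(\lambda_{n,j}/\lambda)+(n-j)\log(1-w)+\lambda w,$$
with $\ell=-\infty$ for $w\ge1$. Direct computation gives
$$\ell'(u)=\frac bn-\frac{u}{n-j-u},\qquad 
\ell(0)=\sum_{i=n-j}^{n-1}\Big(1-i\log\big(1+\tfrac1i\big)\Big)+j\Big(\frac bn-\log\big(1+\tfrac bn\big)\Big).\tag{3}$$
So $\ell$ is strictly concave, is positive at $0$, and tends to $-\infty$ as $w\uparrow1$. It is therefore positive exactly when $w$ lies in an interval around $j/n$, whose endpoints we call $w_-$ and $w_+$. Finally, $w_-=0$ if and only if $\ell(-j)=j\log(\lambda_{n,j}/\lambda)\ge0$. ∎

The next lemma evaluates the two suprema.

**Lemma 2.**

*(i) For each $\eta\in(0,1)$ there are $C,\delta>0$ such that, if $1\le j\le k$ and $k+m\le\delta n$,*
$$\Delta_j^\pm\le C\,\frac kn\exp\big(-(1-\eta)J_k(2m)\big).$$

*(ii) If $k\to\infty$ and $k+m=o(n)$, both conclusions of Theorem 2 hold for $\max(\Delta_k^-,\Delta_k^+)$ in place of $\varepsilon_n(m)$.*

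*Proof.* When dealing with $\Delta_j^\pm$, take $b=\pm m$, $\lambda=n+b$ and $S=n\Gamma_j/\lambda-j$. By Lemma 1,
$$\Delta_j^\pm=\mathbb E\big[(1-e^{\ell(S)})_+\,;\ \pm S>0\big].\tag{4}$$
For $j+m\le n/2$ and $-j<u<n-j$, formula (3) gives
$$n\ell(u)=n\ell(0)+bu-\frac{\theta u^2}{2},\qquad n\ell(0)=\frac j2+O\Big(\frac{j(j+m^2)}{n}\Big),\tag{5}$$
where $\theta=n/(n-j-u')$ for some $u'$ between $0$ and $u$. The integral defining $J_k(t)$ shows that it decreases with $k$, that $J_k(t)/t^2$ decreases with $t$, and that
$$\frac{t^2}{2(k+t)}\le J_k(t)\le\frac{t^2}{2k}.\tag{6}$$

(i) Let $\rho=(1-\eta)^{1/3}$, and choose $\delta\le1/4$ with $1-2\delta\ge\rho$. If $0<\pm u\le2\rho m$, then $\theta\le1/\rho$, and $\ell(u)>0$ by (5). So only the event $\pm S>2\rho m$ contributes to (4).

When $\pm S>0$ we have $|S|\le\pm(\Gamma_j-j)$ and
$$(1-e^{\ell(S)})_+\le 16S^2/n\le16(\Gamma_j-j)^2/n.\tag{7}$$
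Indeed, for $S\le n/4$ this follows from (5) with $\theta\le2$, and for $S>n/4$ the middle term exceeds $1$. Hölder's inequality and the bound $\|\Gamma_j-j\|_p\le C_p\sqrt j$ now give
$$\Delta_j^\pm\le C\,\frac jn\,\mathbb P\big(\pm(\Gamma_j-j)>2\rho m\big)^{\rho}.$$
The Chernoff bounds for the upper and lower tails of $\Gamma_j-j$ at distance $t$ are $e^{-J_j(t)}$ and $e^{-t^2/2j}\le e^{-J_j(t)}$. It remains to note that $\rho J_j(2\rho m)\ge\rho^3J_k(2m)$.

(ii) Take $j=k$, and suppose first that $m/\sqrt k\to x$. By (5),
$$\frac nk\,\ell(\pm y\sqrt k)\to\frac{1+2xy-y^2}{2}$$
locally uniformly in $y$. Also $S/\sqrt k$ converges in law to a standard normal variable. The bound (7) provides uniform integrability in (4), so that
$$\frac nk\,\Delta_k^\pm\to\frac12\int_z^\infty(y^2-2xy-1)\varphi(y)\,dy=\frac{(z-2x)\varphi(z)}{2}=\frac{\varphi(z)}{2z}.$$

Suppose next that $m/\sqrt k\to\infty$. Then $J_k(2m)\to\infty$ by (6), and (i) gives the upper bound. For the lower bound take $b=m$ and fix any $\rho>1$. By (5),
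$$n\ell(2\rho m)=-(2\rho(\rho-1)+o(1))\,m^2\le-k$$
for large $n$. By concavity, $\ell(S)\le-k/n$ when $S>2\rho m$. With $t=2\rho^2m$, this event contains $\{\Gamma_k>k+t\}$ for large $n$. Hence
$$\Delta_k^+\ge\frac{k}{2n}\,\mathbb P(\Gamma_k>k+t).$$
By Stirling's inequality, the density of $\Gamma_k$ at $k+s$ is at least $\sqrt k\,e^{-1-J_k(s)}/(k+s)$. Integrating over $t\le s\le\rho t$, we get
$$\mathbb P(\Gamma_k>k+t)\ge\frac{(\rho-1)t\sqrt k}{e\,(k+\rho t)}\exp\big(-\rho^6J_k(2m)\big).$$
The fraction tends to infinity, and $\rho>1$ is arbitrary. ∎

We now express the extreme values in both models through a single radial variable. Let $p_r=\mu(D_r)$. For $y\ge0$, let $t_r(y)$ be the mass of the part of $D_r$ above height $y$, and let $y_r(t)=\inf\{y\ge0:t_r(y)\le t\}$. Since $t_r$ is continuous and nonincreasing,
$$y_r(t)\le y\iff t\ge t_r(y),\qquad t_r(y_r(t))=t\wedge p_r .$$
Let $\Theta$ be uniform on the simplex $\{\theta\in\mathbb R_+^k:\sum\theta_r=1\}$, and put
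$$\Psi(w)=\big(y_r(w\Theta_r)\big)_{r\le k},\qquad \zeta=\min_r\,p_r/\Theta_r .$$
Each coordinate of $\Psi(w)$ is nonincreasing in $w$.

**Lemma 3.** *Let $R$ be independent of $\Theta$. If $R$ has distribution function $B_k$, then $\Psi(R)$ is distributed as $U(\Sigma_n)$. If $R$ has distribution function $G_{k,\lambda}$, then $\Psi(R)$ is distributed as $U(\Pi_\lambda)$.*

*Proof.* In the first case $R\Theta$ is distributed as the first $k$ spacings of $n$ uniform variables. In the second, its coordinates are independent and exponential with parameter $\lambda$. For $h\in\mathbb R_+^k$ and $t=\sum_rt_r(h_r)$, the probability
$$\mathbb P(\Psi(R)\le h)=\mathbb P\big(R\Theta_r\ge t_r(h_r)\text{ for all }r\big)$$
is therefore $(1-t)^n$ or $e^{-\lambda t}$. These are the probabilities that $\Sigma_n$ and $\Pi_\lambda$ avoid a set of mass $t$, so they equal $\mathbb P(U(\Sigma_n)\le h)$ and $\mathbb P(U(\Pi_\lambda)\le h)$. ∎

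This leads to a nearly exact formula for $\varepsilon_n(m)$ at every sample size.

**Proposition 1.** *Let $\Delta=\max(\Delta_k^-,\Delta_k^+)$, and let $w_+$ be given by Lemma 1 for $j=k$, $\lambda=n+m$. Then*
$$\mathbb P(\zeta>w_+)\,\Delta\le\varepsilon_n(m)\le\Delta .$$

*Proof.* Write $B=B_k$, $G_1=G_{k,n-m}$ and $G_2=G_{k,n+m}$, so that $G_1\le G_2$. Put
$$\beta(w)=\sup_{s\le w}(B-G_2)(s),\qquad \tilde B=\min(B-\beta,\,1-\Delta).$$
We have $B(w)-\beta(w)=\inf_s[(B(w)-B(s))_++G_2(s)]$ and $B-\tilde B=\max(\beta,B-1+\Delta)$. Thus $\tilde B$ and $B-\tilde B$ are nonnegative and nondecreasing. We claim that
$$(G_1-\Delta)_+\le\tilde B\le\min(G_2,1-\Delta).\tag{8}$$
Only $B-\beta\ge G_1-\Delta$ needs proof. If $G_1(w)\le B(w)$, it follows from $\beta\le\Delta$. Otherwise Lemma 1 gives $G_2\ge G_1\ge B$ on $[0,w]$. Then $\beta(w)=0$, and it follows from $G_1-B\le\Delta$.

The three functions in (8) are the distribution functions of measures of mass $1-\Delta$, dominated by $dG_1$, $dB$ and $dG_2$ respectively. Couple these measures through their quantile functions, and couple the remainders arbitrarily. This gives variables $R_1,R,R_2$ with distribution functions $G_1,B,G_2$, such that $R_1\ge R\ge R_2$ with probability at least $1-\Delta$. Apply $\Psi$ to all three, with the same independent $\Theta$. Then draw each point set from its conditional law given its extreme values. By Lemma 3, this proves the upper bound.

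For the lower bound we test any coupling on two increasing subsets of $\mathbb R_+^k$. Take $w_-$ from Lemma 1 for $j=k$, $\lambda=n-m$, and let
$$A=\Big\{h:\ \sum_rt_r(h_r)\le w_-\ \text{ and } h_r>0\text{ for all }r\Big\}.$$
Then $\Psi(w)\in A$ if and only if $w\le w_-$ and $w<\zeta$. Hence
$$\mathbb P(U(\Pi_\lambda)\in A)-\mathbb P(U(\Sigma_n)\in A)=\mathbb E\,(G_{k,\lambda}-B)(w_-\wedge\zeta).\tag{9}$$
By Lemma 1 this is at least $\mathbb P(\zeta>w_-)\Delta_k^-$, and $w_-<k/n<w_+$.

Next let $A'=\{h:\sum_rt_r(h_r)\le w_+\}$. Then $\Psi(w)\in A'$ means $\sum_r(w\Theta_r\wedge p_r)\le w_+$. This is equivalent to $w\le\zeta'$ for some $\zeta'=\zeta'(\Theta)\ge w_+$, with $\zeta'=w_+$ when $\zeta>w_+$. Since $B\ge G_2$ on $[w_+,\infty)$,
$$\mathbb P(U(\Sigma_n)\in A')-\mathbb P(U(\Pi_{n+m})\in A')=\mathbb E\,(B-G_2)(\zeta')\ge\mathbb P(\zeta>w_+)\Delta_k^+ .$$
Both differences are lower bounds for the probability that (1) fails. ∎

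A general hull has no such radial representation, and the following identity takes its place. Call a family $A$ of finite sets *increasing* if $F\in A$ and $H(F)\subseteq H(F')$ imply $F'\in A$. Note that (H1) makes $H$ monotone for inclusion.

**Proposition 2.** *Let $A$ be increasing and universally measurable, with $\varnothing\notin A$. Let $\tau=\inf\{j:\Sigma_j\in A\}$ and, on $\{\tau<\infty\}$, put*
$$V=|\partial\Sigma_{\tau-1}|,\qquad W=1-\mu(H(\Sigma_{\tau-1})).$$
*Given $\tau<\infty$ and $(V,W)$, the time $\tau$ is distributed as the time of the $(V+1)$th success in independent trials with success probability $W$. Consequently,*
$$\mathbb P(\Pi_\lambda\in A)-\mathbb P(\Sigma_n\in A)=\mathbb E\big[(G_{V+1,\lambda}-B_{V+1})(W)\,;\ \tau<\infty\big].\tag{10}$$

*Proof.* For $v\le j$, almost surely,
$$\partial\Sigma_j=\Sigma_v\iff\partial\Sigma_v=\Sigma_v\ \text{ and }\ Z_{v+1},\dots,Z_j\in H(\Sigma_v).\tag{11}$$
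The direct implication follows from (H2), since a vertex of a set is a vertex of every subset containing it. Conversely, assume the right-hand side. Then none of $Z_{v+1},\dots,Z_j$ is a vertex of $\Sigma_j$. If some $z\in\Sigma_v$ were not one either, (H2) would give $z\in H(\partial\Sigma_j)\subseteq H(\Sigma_v\setminus\{z\})$, a contradiction.

On the event (11), property (H1) gives $H(\Sigma_j)=H(\Sigma_v)$ and $H(\Sigma_{j+1})=H(\Sigma_v\cup\{Z_{j+1}\})$. Define
$$\nu_v(dw)=\mathbb P\big(\partial\Sigma_v=\Sigma_v,\ \Sigma_v\notin A,\ \Sigma_{v+1}\in A,\ 1-\mu(H(\Sigma_v))\in dw\big).$$
This measure does not charge $0$, because the event forces $Z_{v+1}\notin H(\Sigma_v)$. Now $\{\tau=j+1\}=\{\Sigma_j\notin A,\ \Sigma_{j+1}\in A\}$. Choosing the indices of the vertices and integrating out the other $j-v$ points, we obtain
$$\mathbb P(\tau=j+1,\ V=v,\ W\in dw)=\binom jv(1-w)^{j-v}\,\nu_v(dw).$$
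The conditional probability of $\tau=j+1$ is therefore $\binom jv w^{v+1}(1-w)^{j-v}$, as announced.

Finally, realize $\Pi_\lambda$ as $\Sigma_N$, with $N$ an independent Poisson variable. The events $\{\Sigma_n\in A\}=\{\tau\le n\}$ and $\{\Pi_\lambda\in A\}=\{\tau\le N\}$ have conditional probabilities $B_{V+1}(W)$ and $G_{V+1,\lambda}(W)$. ∎

Lower bounds for hulls will come from *caps*. By this we mean Borel sets $E\subseteq D$ such that $F\cap E=\varnothing$ implies $H(F)\cap E=\varnothing$. If $H(F)\subseteq H(F')$, every cap met by $F$ is met by $F'$.

**Lemma 4.**

*(i) Suppose there are $k\le n/2$ disjoint caps of mass $1/n$, and that $0<m+\sqrt k\le k/120$. Then $\varepsilon_n^H(m)\ge c\,(k/n)\exp(-Cm^2/k)$, with absolute constants.*

*(ii) If there is a cap of mass $4m/n$, then $\varepsilon_n^H(m)\ge e^{-8m}(1-e^{-4m^2/n})$.*

*Proof.* Both parts use the inequality
$$(1-w)^n\le e^{-(n+m)w}\exp(mw-nw^2/2),\qquad 0\le w\le1.\tag{12}$$
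Comparing the probabilities that a cap of mass $w$ is empty gives $\varepsilon_n^H(m)\ge e^{-(n+m)w}-(1-w)^n$. With $w=4m/n$, this proves (ii).

For (i), let $P$ and $Q$ be the laws of $\Pi_{n+m}$ and $\Sigma_n$, and let $M(F)$ be the number of the $k$ caps met by $F$. Put
$$u=m+\sqrt k\ge120,\qquad y=u^2/n\le u,\qquad t=60u/k\le1/2,\qquad \psi=\frac{(1-t)^M}{\mathbb E_P(1-t)^M}.$$
Since $\psi$ decreases when the hull grows,
$$P(\psi>s)-Q(\psi>s)\le\varepsilon_n^H(m)\quad\text{for all }s.\tag{13}$$
We bound the integral of the left-hand side from below, and then show that large values of $s$ contribute little to it.

Mark each cap independently with probability $t$, and let $\xi$ be the number of marked caps. Then $(1-t)^M$ is the conditional probability that no marked cap is met. By (12),
$$\mathbb E_Q\psi=\frac{\mathbb E(1-\xi/n)^n}{\mathbb E\,e^{-(1+m/n)\xi}}\le\mathbb E\exp\Big(\frac{m\xi'-\xi'^2/2}{n}\Big),$$
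where $\xi'$ has the law of $\xi$ tilted by $e^{-(1+m/n)\xi}$. This law is binomial, with mean at least $kte^{-2}\ge8u$. Chernoff's bound gives $\mathbb P(\xi'<4u)\le e^{-u}$. The exponent above is always at most $y/2$, and it is at most $-4y$ when $\xi'\ge4u$. Using $e^{y/2}-1\le e^{u/2}(1-e^{-4y})$, we find
$$\int_0^\infty\big(P(\psi>s)-Q(\psi>s)\big)\,ds=1-\mathbb E_Q\psi\ge(1-e^{-u}-e^{-u/2})(1-e^{-4y})\ge\frac{y\wedge1}{2}.\tag{14}$$

Let $h$ be the Hellinger distance between the two laws of $M$, that is, the $\ell^2$ distance between the square roots of their weights. Given the number of points in the union of the caps, $M$ has the same law under $P$ and $Q$. So $h$ is at most the distance between $\mathrm{Bin}(n,k/n)$ and $\mathrm{Poi}(k+km/n)$.

A squared Hellinger distance is bounded by the relative entropy. By [14, Theorem 1], the relative entropy of $\mathrm{Bin}(n,w)$ with respect to $\mathrm{Poi}(nw)$ is at most $w^2/(1-w)$. That of $\mathrm{Poi}(k+km/n)$ with respect to $\mathrm{Poi}(k)$ is at most $km^2/n^2$. Thus $h\le(\sqrt2\,k+m\sqrt k)/n\le2y$, and also $h\le2$.

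Under $P$, $\log\psi$ is a constant plus a sum of $k$ independent terms of range at most $2t$, and its mean is nonpositive. Hoeffding's lemma gives $\mathbb E_P\psi^4\le e^{8kt^2}$. Therefore
$$P(\psi>s)-Q(\psi>s)\le2h\sqrt{P(\psi>s)}\le4(y\wedge1)\,e^{4kt^2}s^{-2}.$$
In (14), use this bound for $s>s_0=16e^{4kt^2}$ and use (13) for $s\le s_0$. We get $s_0\,\varepsilon_n^H(m)\ge(y\wedge1)/4$. Since $y\wedge1\ge k/n$ and $kt^2\le7200(1+m^2/k)$, part (i) follows. ∎

The geometry of the examples enters only through the last lemma.

**Lemma 5.** *Let $a=\alpha$, $1$ and $2/(d-1)$ in cases (a), (b) and (c) respectively, so that $v_n=n^{1/(1+a)}$. Then $H$ is a hull and $q_j\le(Cj^{-a})^j$ for all $j\ge1$. For every small enough $p>0$, there are at least $cp^{-1/(1+a)}$ disjoint caps of mass $p$.*

*Proof.* In cases (a) and (b), $H(F)$ is the set of points dominated by a point of $F$ for a partial order, and the vertices are the maximal points. This gives (H1) and (H2). The set $E(x_0,s)$ of points of $D$ dominating $(x_0,f(x_0)-s)$ is a cap, and its mass is continuous in $s$. We take $x_0\in[1/4,3/4]$ and $s$ small.

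In case (a), suppose that $j\ge2$ points are all maximal and that their ordered abscissae have gaps $g_1,\dots,g_{j-1}$. Consecutive ordinates then differ by at most $Lg_i^\alpha$. So the ordinates range over a set of measure at most
$$\sup f\,\prod_{i<j}2Lg_i^\alpha\le\sup f\,\big(2L(j-1)^{-\alpha}\big)^{j-1},$$
which gives the bound on $q_j$. The vertical section of $E(x_0,s)$ at $x$ has length between the two numbers $(s-(L\pm L_0)|x-x_0|^\alpha)_+$. Hence this cap has width $O(s^{1/\alpha})$ and mass of order $s^{1+1/\alpha}$. At mass $p$ its width is $O(p^{1/(1+\alpha)})$, and suitably spaced values of $x_0$ give the disjoint caps.

In case (b), the points are all maximal only if their abscissae and ordinates are in the same order, so $q_j\le C^j/j!$. The cap $E(x_0,s)$ has width of order $s$ and mass of order $s^2$, and we conclude in the same way.

In case (c), (H1) and (H2) are clear, and the bound $q_j\le(Cj^{-2/(d-1)})^j$ is due to Bárány [2]. It can also be read off Bronshtein's theorem [4], by which the compact convex subsets of $D$ have an $s$-net of cardinality $\exp(Cs^{-(d-1)/2})$ for the Hausdorff distance. Points in convex position lie within distance $s$ of the boundary of one member of the net. So $q_j\le\exp(Cs^{-(d-1)/2})(Cs)^j$, and one takes $s=j^{-2/(d-1)}$.

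Finally, the intersection of $D$ with a half-space is a cap. If its height $s$ is small, it has diameter $O(s^{1/2})$ and mass of order $s^{(d+1)/2}$, uniformly in the direction. Caps of mass $p$ thus have diameter $O(p^{1/(d+1)})$, and $cp^{-(d-1)/(d+1)}$ disjoint ones can be placed along the boundary. ∎

We can now prove the four theorems.

**Proof of Theorem 1.** (i) If $\lambda\le\lambda_{n,k}$, Lemma 1 gives $G_{k,\lambda}\le B_k$. The quantile coupling of the radial variables in Lemma 3 then orders the extreme values almost surely. If $\lambda>\lambda_{n,k}$, then $w_->0$. The difference (9), whose computation is valid for any $\lambda$, is then positive, and no such coupling exists. The last assertion holds because $\Pi_\lambda$ is empty with positive probability, whereas $U(\Sigma_n)\ne0$ almost surely.

(ii) Fix $t$, and let $A=\{F:T(F)>t\}$ and $\pi_j=\mathbb P(\Sigma_j\notin A,\ \Sigma_{j+1}\in A)$. Suppose that $\Sigma_{j+1}\notin A$ and $\Sigma_{j+2}\in A$. Then some member of $A$ consists of $Z_{j+2}$ and at most $k-1$ points of $\Sigma_{j+1}$. Deleting any other point of $\Sigma_{j+1}$ leaves a set which is not in $A$, but which enters $A$ when $Z_{j+2}$ is added. Counting such deletions and using exchangeability,
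$$(j+2-k)\,\pi_{j+1}\le(j+1)\,\pi_j .$$
So $\pi_j/\binom j{k-1}$ is nonincreasing for $j\ge k-1$. Let $\kappa$ be its value at $j=n$. Then $\pi_j\ge\kappa\binom j{k-1}$ for all $j\le n$, and the reverse inequality holds for $j\ge n$. Summing, we obtain for every $j\ge0$
$$\mathbb P(\Sigma_j\in A)-\mathbb P(\Sigma_n\in A)\le\kappa\Big(\binom jk-\binom nk\Big).$$
Now average over $j$ with the Poisson weights. The right-hand side becomes $\kappa(\lambda^k-\lambda_{n,k}^k)/k!\le0$. ∎

**Proof of Theorem 2.** Apply (5) with $j=k$, $b=m$ and $u=4(k+m)$. It shows that $\ell(u)<0$ for large $n$, so $w_+\le5(k+m)/n$. We have $p_r\ge c/k$ and $\mathbb P(\Theta_r\ge s)\le e^{-(k-1)s}$. Therefore
$$\mathbb P(\zeta\le w_+)\le k\exp\Big(-\frac{cn}{k+m}\Big)\to0.$$
Proposition 1 gives $\varepsilon_n(m)\sim\max(\Delta_k^-,\Delta_k^+)$, and Lemma 2(ii) concludes. ∎

**Proof of Theorem 3.** We use Kellerer's extension of Strassen's theorem [12]. Let $P,Q$ be probabilities on a standard Borel space $\mathcal X$ and let $\mathcal R\subseteq\mathcal X^2$ be Borel. The theorem states that the supremum of the mass of $\mathcal R$ over all couplings of $P$ and $Q$ equals
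$$\inf\big\{P(A_1)+Q(A_2):\ \mathcal R\subseteq(A_1\times\mathcal X)\cup(\mathcal X\times A_2),\ A_1,A_2\text{ Borel}\big\}.$$
Take for $\mathcal R$ the relation $H(F)\subseteq H(F')$. Given such a cover, let $A$ be the family of those $F'$ for which $H(F)\subseteq H(F')$ for some $F\notin A_1$. This family is increasing and analytic, hence universally measurable, and $A_1^c\subseteq A\subseteq A_2$. So $1-P(A_1)-Q(A_2)\le P(A)-Q(A)$. The infimal probability that $\mathcal R$ fails is therefore at most the supremum of $P(A)-Q(A)$ over increasing $A$. We may assume $\varnothing\notin A$, since otherwise $A$ contains every finite set.

Split (10) according to whether $V<k$ or $V\ge k$. With $N$ Poisson of mean $n-m$,
$$\mathbb P(\Pi_{n-m}\in A)-\mathbb P(\Sigma_n\in A)\le\max_{j\le k}\Delta_j^-+\mathbb P(\tau\le N,\ V\ge k).$$
On the last event, $\Sigma_N$ has a subset $F$ of $k$ points with $\partial F=F$. Its probability is thus at most $\mathbb E\binom Nk\,q_k\le n^kq_k/k!$. In the same way,
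$$\mathbb P(\Sigma_n\in A)-\mathbb P(\Pi_{n+m}\in A)\le\max_{j\le k}\Delta_j^++\binom nkq_k .$$
Take nearly optimal couplings for the two halves of the sandwich, and join them by making the two Poisson processes conditionally independent given $\Sigma_n$. The failure probability is at most the sum of those of the two halves, and Lemma 2(i) gives the result. ∎

**Proof of Theorem 4.** Let $k=\lceil C_1v_n+m\rceil$. By Lemma 5, if $C_1$ and then $n$ are large enough,
$$\frac{n^k}{k!}\,q_k\le\big(eCnk^{-1-a}\big)^k\le e^{-2k}\le\frac{v_n}{n}\,e^{-m}.$$
For $m\le cn$ with $c$ small, Theorem 3 applies with $\eta=1/2$. Together with (6), it gives
$$\varepsilon_n^H(m)\le C\,\frac kn\exp\Big(-\frac{m^2}{k+2m}\Big)+2\,\frac{v_n}{n}\,e^{-m}.$$
The factor $k/v_n$ is at most $C(1+m^2/(v_n+m))$, so it can be absorbed by decreasing the constant in the exponent. This is the upper bound.

For the lower bound, Lemma 5 provides $k'=\lfloor cv_n\rfloor$ disjoint caps of mass $1/n$. If $m\le k'/240$ and $n$ is large, Lemma 4(i) gives the result. If $k'/240<m\le cn$ with $c$ small, Lemma 5 also provides a cap of mass $4m/n$. Lemma 4(ii) then gives $\varepsilon_n^H(m)\ge c(v_n/n)e^{-8m}$, and $m\le Cm^2/(v_n+m)$ in this range. ∎

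## References

[1] Anderson, T. W. and Samuels, S. M. (1967) Some inequalities among binomial and Poisson probabilities. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, **1**, 1–12.

[2] Bárány, I. (2001) A note on Sylvester's four-point problem. *Studia Sci. Math. Hungar.*, **38**, 73–77.

[3] Bárány, I. and Vu, V. (2007) Central limit theorems for Gaussian polytopes. *Ann. Probab.*, **35**, 1593–1621.

[4] Bronshtein, E. M. (1976) ε-entropy of convex sets and functions. *Siberian Math. J.*, **17**, 393–398.

[5] Efron, B. (1965) The convex hull of a random set of points. *Biometrika*, **52**, 331–343.

[6] Fill, J. A. (2026) A new fine-scale Berry–Esseen-type Gumbel-limit theorem for multivariate maxima. arXiv:2601.18170.

[7] Gärtner, B. and Welzl, E. (2001) A simple sampling lemma: analysis and applications in geometric optimization. *Discrete Comput. Geom.*, **25**, 569–590.

[8] Geffroy, J. (1964) Sur un problème d'estimation géométrique. *Publ. Inst. Statist. Univ. Paris*, **13**, 191–200.

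[9] Geffroy, J., Girard, S. and Jacob, P. (2006) Asymptotic normality of the $L_1$ error of a boundary estimate. *J. Nonparametr. Stat.*, **18**, 21–31.

[10] Girard, S. and Jacob, P. (2004) Extreme values and kernel estimates of point processes boundaries. *ESAIM Probab. Stat.*, **8**, 150–168.

[11] Girard, S. and Jacob, P. A note on extreme values and kernel estimators of sample boundaries. arXiv:1208.6378.

[12] Kellerer, H. G. (1984) Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete*, **67**, 399–432.

[13] Klenke, A. and Mattner, L. (2010) Stochastic ordering of classical discrete distributions. *Adv. Appl. Probab.*, **42**, 392–410.

[14] Kontoyiannis, I., Harremoës, P. and Johnson, O. (2005) Entropy and the law of small numbers. *IEEE Trans. Inform. Theory*, **51**, 466–472.

[15] Lao, W. and Mayer, M. (2008) U-max-statistics. *J. Multivariate Anal.*, **99**, 2039–2052.

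[16] Last, G. and Molchanov, I. (2022) Poisson hulls. arXiv:2212.02150.

[17] Last, G. and Molchanov, I. (2026) Efron type identities for stopping sets and Poisson hulls. arXiv:2608.06038.

[18] Prokhorov, Yu. V. (1953) Asymptotic behavior of the binomial distribution. *Uspekhi Mat. Nauk*, **8**(3), 135–142.

[19] Reiss, R.-D. (1993) *A Course on Point Processes*. Springer, New York.

[20] Reiß, M. and Selk, L. (2017) Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, **23**, 1022–1055.
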